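# The Price of Linearizing Nonexpansive Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well linear methods can predict a nonexpansive nonlinear system over a horizon $T$. Dogariu, Brahmbhatt and Hazan learn such systems by competing with a linear observer of a global linearization, and they ask for linearizations whose readout and initial state have small norm. We determine how small these norms can be, for linear sensors and arbitrary state dimension. We construct systems on which their product is at least $T^{1/4-o(1)}$ and every linear observer has total squared error $T^{1/2-o(1)}$, although a nonlinear observer has error $O(\log T)$. Both exponents are optimal. The matching upper bounds follow from a von Neumann inequality for nonexpansive maps. We also show that every algorithm that does not know the system can be forced to lose $\widetilde\Omega(T^{2/5})$.

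## 1 Introduction

A common way to forecast a partially observed system

$$x_{t+1}=f(x_t),\qquad y_t=h(x_t)\tag{1.1}$$

is to replace it by a linear dynamical system (LDS) on a larger space. Over a finite horizon such a replacement always exists, since a shift register can store the future outputs. Whether it helps with prediction depends on its size.

Dogariu, Brahmbhatt and Hazan [1] turn this idea into a learning guarantee. For bounded trajectories and 1-Lipschitz $f$ and $h$, their algorithm, Observation Spectral Filtering, has a loss bound that is polylogarithmic in $T$ and in a condition number $Q_\star$. Their analysis linearizes $f$ by discretization and then competes with a Luenberger observer of the resulting LDS.

The dimension of that LDS does not enter the guarantee, but the norm $R_C$ of its readout and the norm $R_{x_0}$ of its initial state do. Discretization bounds $R_C$ only by a quantity exponential in the state dimension, so a spectral gap is imposed to make the effect of the initial state decay. Section 9 of [1] proposes to remove the gap by finding linearizations with small $R_C$ and $R_{x_0}$.

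**How small can a linearization be?** Suppose the sensor $h$ is linear, as in the experiments of [1]. If $f$ is linear too, then $R_CR_{x_0}=O(1)$. For any $f$, the shift register gives $O(\sqrt T)$. Nonexpansive maps on Hilbert space often behave like linear contractions, so one might expect the truth to be near the first bound. We show that the worst-case exponent is exactly $1/4$.

**Our contributions.**

1. **A lower bound for all linear observers.** We construct nonexpansive systems on which every linear observer loses $T^{1/2-o(1)}$. The observer may know the system, vary in time and have unlimited memory. Every global linearization of these systems has $R_CR_{x_0}\ge T^{1/4-o(1)}$.

2. **A matching linearization.** Every nonexpansive system in the unit ball with a unit linear sensor has an exact global linearization with an orthogonal transition matrix and $R_CR_{x_0}\le5T^{1/4}$. A Luenberger observer then loses at most $25\sqrt T$, whatever the dimension, spectrum or value of $Q_\star$.

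3. **A nonlinear von Neumann inequality.** The upper bound comes from extending von Neumann's inequality to nonexpansive maps, at the price of a factor $2T^{1/4}$.

4. **A lower bound for all learners.** A single trajectory can require $R_CR_{x_0}=\widetilde\Omega(T^{1/5})$, and no algorithm guarantees loss below $\widetilde\Omega(T^{2/5})$ on unknown systems.

## 2 Related Work

### 2.1 Linear Prediction of Dynamical Systems

**Spectral filtering.** Spectral filtering was introduced in [2] and applied to nonlinear systems in [1], which is the closest work to ours. Galanti et al. [3] distill the predictor of [1] into an explicit LDS, with a guarantee that still depends on an observer complexity. The lower bounds in [1] use permutation systems and pseudorandom generators. Ran-Milo, Assos and Hazan [4] bound from below the number of fixed filters needed for a linear system. These bounds do not measure the cost of nonlinearity under a linear sensor.

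**Koopman embeddings.** Liu, Ozay and Sontag [5] give topological obstructions to continuous finite-dimensional linearization. Our obstruction is quantitative, and it also applies to discontinuous, approximate and infinite-dimensional linearizations.

### 2.2 Contractions and Nonexpansive Maps

**Polynomial inequalities.** Von Neumann's inequality [6] bounds a polynomial in a linear contraction by its maximum on the circle. For power-bounded linear operators, Peller [7] showed that the loss is logarithmic in the degree. Some linear results extend to nonexpansive maps, such as the weak mean ergodic theorem [8] and the optimal rate for fixed-point residuals [9]. We know of no earlier version of von Neumann's inequality for such maps.

**Gram matrix methods.** Certifying an inequality by a nonnegative combination of pairwise constraints is the principle behind Zames–Falb multipliers [10]. Describing nonexpansive maps through Gram matrices is standard in performance estimation [11]. We use both ideas, together with Pietsch's domination argument [12]. The new ingredients are the multiplier in Appendix A.2 and the kernels in Appendix B.

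## 3 Setting

We normalize the radius $R$ of [1] to 1.

**Assumption 3.1 (Data generator).** The state space $\mathcal X$ is a subset of the unit ball of a real Hilbert space $\mathcal H$, and:

(i) the map $f:\mathcal X\to\mathcal X$ is nonexpansive, that is, 1-Lipschitz;

(ii) the sensor is $h(x)=\langle c,x\rangle$ with $\|c\|\le1$.

Write $y(x)=(h(f^t(x)))_{t=0}^{T-1}$ for the outputs from the initial state $x$.

**Definition 3.2 (Global linearization).** A *global linearization* consists of an operator $A$ with $\|A\|\le1$ on a real Hilbert space $\mathcal Z$, a linear functional $C$, and an arbitrary map $z:\mathcal X\to\mathcal Z$. Its *cost* and *error* are

$$K=\|C\|\sup_x\|z(x)\|,\qquad \Delta=\sup_x\big\|y(x)-(CA^tz(x))_{t<T}\big\|.$$

The cost is the product $R_CR_{x_0}$ of [1, Assumption A.1]. A diagonalizable $A$ with spectrum in the closed unit disk becomes a contraction after a change of basis. This multiplies the cost by at most the condition number of the basis.

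**Definition 3.3 (Linear observer).** A *linear observer* predicts $\hat y_t=w_t+\sum_{s<t}W_{ts}y_s$. Its coefficients may depend on $f$, $h$ and $T$, but not on the initial state. Let

$$\mathcal L_T=\inf_{W,w}\ \sup_{x_0\in\mathcal X}\ \sum_{t<T}(\hat y_t-y_t)^2 .$$

This class contains every Luenberger observer or Kalman filter with a fixed initialization. It also contains the linear predictor of [1] with any fixed parameters.

**Remark 3.4.** A dimension-free theory has to restrict the sensor. Take orthonormal states $x_{\sigma,t}$ for $\sigma\in\{\pm1\}^T$ and $t<T$. Let $f$ increase $t$ and send the last states to a fixed point at $0$. The sensor with $h(x_{\sigma,t})=\sigma_t/\sqrt2$ and $h(0)=0$ is 1-Lipschitz, and for random $\sigma$ every predictor loses at least $T/2$ in expectation.

### 3.1 Notation

Let $\mathbb T=\mathbb R/\mathbb Z$ and $e(\theta)=\exp(2\pi i\theta)$. For $a\in\mathbb R^T$ put $\hat a(\theta)=\sum_{t=0}^{T-1}a_te(t\theta)$. Entries outside this range of $t$ are zero. The entrywise product of kernels is $\circ$, and $\succeq$ is the positive semidefinite (PSD) order. We use the following classical results.

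- **Von Neumann [6].** If $\|A\|\le1$ on a Hilbert space, then $\|\sum_ta_tA^t\|\le\max_\theta|\hat a(\theta)|$.
- **Kirszbraun [13].** A 1-Lipschitz map from a subset of $\mathcal H$ into $\mathcal H$ has a 1-Lipschitz extension to $\mathcal H$.
- **Browder [14].** A nonexpansive self-map of a closed ball in $\mathcal H$ has a fixed point.
- **Schur.** The entrywise product of PSD kernels is PSD.

## 4 Main Results

**Theorem 4.1 (Lower bound).** *For every $\epsilon>0$ and all sufficiently large $T$, there is a system satisfying Assumption 3.1, with at most $T^3$ states, such that:*

*(i) $\mathcal L_T\ge T^{1/2-\epsilon}$;*

*(ii) every global linearization has $K+2\Delta\ge T^{1/4-\epsilon}$;*

*(iii) some nonlinear predictor that knows $f$ and $h$ loses at most $12\log_2T$ from every initial state.*

The examples are finite-dimensional. By Kirszbraun's theorem their dynamics extend to the whole space, so they satisfy Assumption 3.1 of [1].

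**Theorem 4.2 (Upper bound).** *Every system satisfying Assumption 3.1 has a global linearization with $\Delta=0$ and $K\le5T^{1/4}$, in which $A$ is orthogonal of dimension at most $2T$ and $\|C\|=1$. The Luenberger observer*

$$\tilde z_0=0,\qquad \hat y_t=C\tilde z_t,\qquad \tilde z_{t+1}=A\tilde z_t+AC^*(y_t-\hat y_t)\tag{4.1}$$

*loses at most $25\sqrt T$ from every initial state.*

Theorem 4.2 is the dual form of the following inequality.

**Theorem 4.3 (Nonlinear von Neumann inequality).** *Let $f:\mathcal H\to\mathcal H$ be nonexpansive with $f(0)=0$. Let $x_1,\dots,x_n$ lie in the unit ball, let $\pi$ be a probability vector, and let $a_1,\dots,a_n\in\mathbb R^T$. Then*

$$\Big\|\sum_i\pi_i\sum_{t<T}a_{i,t}f^t(x_i)\Big\|^2\le4\sqrt T\,\max_\theta\sum_i\pi_i|\hat a_i(\theta)|^2 .$$

The exponent of $T$ cannot be lowered, since the same improvement would pass to Theorem 4.2 and contradict Theorem 4.1.

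The last result allows the linearization to depend on the initial state and the predictor to be arbitrary.

**Theorem 4.4 (One trajectory).** *For all sufficiently large $T$ and every randomized prediction algorithm, there are a finite system satisfying Assumption 3.1 and an initial state $x_0$ such that:*

*(i) the expected total squared error of the algorithm is $\Omega(T^{2/5}/\log^{3/2}T)$;*

*(ii) if $\|A\|\le1$ and $\|y(x_0)-(CA^tz)_{t<T}\|\le\frac12\|y(x_0)\|$, then $\|C\|\|z\|=\Omega(T^{1/5}/\log^{5/4}T)$.*

## 5 Proof Overview

Full proofs are in Appendices A and B. The lower bound has three steps.

1. **Reduction to a kernel.** If the squared norms of all states shrink at rate $V/T$, the dynamics are nonexpansive as long as no inner product falls by more than $V/T$ per step. We therefore need a PSD kernel that dominates the outputs, has diagonal at most $V=T^{o(1)}$, and falls only this slowly. It may rise at any speed.

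2. **Outputs that look white.** Each output sequence is a narrow bump evaluated along a rotation of a torus. The bump has mass about $T^{-1/2}$. We use about $\sqrt T$ slightly different rotations, whose harmonics together fill the circle at resolution $1/T$. The covariance of a random trajectory is then at least $T^{-1/2-o(1)}I$.

3. **A cascade of memories.** When two phases drift apart, the bump's contribution to their inner product disappears too quickly. We offset this with a memory of recent near-coincidences. That memory must fade to keep the diagonal small, and we offset its fading with a longer memory of coarser coincidences, and so on. The terms telescope, leaving a loss of order $T^{-1+o(1)}$ per step.

For the upper bound, the proof for linear contractions sums the constraints against a multiplier $P$ that has entries of both signs. A nonlinear map permits only nonnegative entries. We complete the square by adding $\sqrt T\,P\circ P$ and a band of height $1/(4\sqrt T)$. Schur's theorem preserves the positivity that the proof needs, and each addition costs $O(\sqrt T)$.

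## 6 Discussion

**Interpretation of the bounds.** The comparator in [1, Appendix C] has coefficients that depend only on the system matrices, so it is a linear observer in our sense. Theorem 4.1 shows that no choice of mesh, Koopman space, pole placement or filters gives such a comparator a worst-case loss below $T^{1/2-o(1)}$. This is consistent with [1], where $Q_\star$ may be large or infinite. It also leaves room for the expectation in [1] that many particular systems have small linearizations.

**Spectral properties of linearizations.** Every trajectory in our examples reaches a fixed point within $T$ steps. The exact Markov transition matrix therefore has only the eigenvalues $0$ and $1$. Counting marginally stable complex modes, without tracking conditioning, does not detect the difficulty.

**One system for all horizons.** Place the examples for $T=2^j$, with $\epsilon_j\to0$, in orthogonal subspaces of $\ell_2$. Take the union of their state spaces and the sensor $\sum_jc_j/(2j)$. Each map decreases norms, so the union is nonexpansive. This one system has $\mathcal L_T=T^{1/2-o(1)}$ as $T\to\infty$.

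**Other sensors.** Theorem 4.2 also covers sensors in the unit ball of a Gaussian reproducing kernel Hilbert space. Distances between Gaussian features increase with distances between states, so the lifted system satisfies Assumption 3.1.

## 7 Conclusions

For nonexpansive dynamics with a linear sensor, the worst-case cost of global linearization is $T^{1/4+o(1)}$, and the worst-case loss of the best linear observer is $T^{1/2+o(1)}$. Linear observers therefore achieve vanishing average error in every dimension, but they can fall polynomially behind nonlinear ones.

## 8 Future Work

We have not determined the exponent for a single trajectory. Theorems 4.2 and 4.4 place it between $1/5$ and $1/4$. Our examples have dimension polynomial in $T$, and the right bounds in a fixed dimension are a separate question. It would also be useful to know whether the $T^{o(1)}$ factor in Theorem 4.1 can be removed.

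## A Analysis

### A.1 From a Linearization to an Observer

**Lemma A.1.** *Take a global linearization with cost $K$ and error $\Delta$, scaled so that $\|C\|=1$. The observer (4.1) loses at most $(K+2\Delta)^2$. In particular, $\sqrt{\mathcal L_T}\le K+2\Delta$ for every global linearization.*

*Proof.* Put $\xi_t=\tilde z_t-A^tz(x_0)$ and $d_t=y_t-CA^tz(x_0)$. Then

$$y_t-\hat y_t=d_t-C\xi_t,\qquad \xi_{t+1}=A\big((I-C^*C)\xi_t+C^*d_t\big).$$

Since $C^*C$ is an orthogonal projection,

$$\|\xi_{t+1}\|^2\le\|\xi_t\|^2-(C\xi_t)^2+d_t^2.$$

Summing gives $\sum_t(C\xi_t)^2\le K^2+\Delta^2$, and the triangle inequality gives the claim. If $C=0$, the last statement follows by predicting zero. ∎

### A.2 Proof of Theorem 4.3

Normalize so that $\max_\theta\sum_i\pi_i|\hat a_i(\theta)|^2=1$. Parseval's identity gives $\sum_i\pi_i\|a_i\|^2\le1$. By continuity it suffices to treat $\beta f$ for $\beta<1$. We may therefore assume that the orbits decay geometrically, which makes all sums below absolutely convergent.

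Use indices $u=(i,t)$ and $v=(j,s)$ with $t,s\ge0$. Write

$$u^+=(i,t+1),\qquad \pi_u=\pi_i,\qquad a_u=a_{i,t},\qquad x_u=f^t(x_i).$$

Let $G(u,v)=\langle x_u,x_v\rangle$ and $\delta_u=\|x_u\|^2-\|x_{u^+}\|^2\ge0$. Expanding $\|x_{u^+}-x_{v^+}\|^2\le\|x_u-x_v\|^2$ gives

$$G(u,v)-G(u^+,v^+)\le\tfrac12(\delta_u+\delta_v).\tag{A.1}$$

For a kernel $B$, define $B^-(u^+,v^+)=B(u,v)$, and set $B^-=0$ when either time index is zero. Let $w=(T^{1/2},T^{-1/2},\dots,T^{-1/2})\in\mathbb R^T$, and define

$$P(u,v)=\sum_{k\ge0}a_{i,t-k}a_{j,s-k},\qquad W(u,v)=\sum_{k\ge0}w_{t-k}w_{s-k},$$

$$B=P+\sqrt T\,P\circ P+\frac{W}{4\sqrt T}.$$

The kernel $B$ is bounded and symmetric. We check three properties.

**(a) Its entries are nonnegative.** If $P(u,v)\ne0$, then $|t-s|<T$, so $W(u,v)\ge w_0w_{|t-s|}\ge1$. By the AM–GM inequality, entrywise,

$$|P|\le\sqrt T\,P\circ P+\frac W{4\sqrt T}.\tag{A.2}$$

**(b) $B-B^-\succeq aa^\top$.** We have $P-P^-=aa^\top$ and $(W-W^-)(u,v)=w_tw_s$. By Schur's theorem,

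$$P\circ P-P^-\circ P^-=(P+P^-)\circ aa^\top\succeq0.$$

All three differences have finite support.

**(c) Its row sums are small.** Fix $u=(i,t)$ and let $g_k=a_{i,t-k}$ for $k\ge0$. The sequence $s\mapsto P(u,(j,s))$ is the convolution $g*a_j$. Hence

$$\sum_v\pi_vP(u,v)^2=\int_{\mathbb T}|\hat g|^2\sum_j\pi_j|\hat a_j|^2\le\|a_i\|^2 .$$

Also $\sum_v\pi_vW(u,v)\le\|w\|_1^2\le4T$. By (A.2),

$$\sum_v\pi_vB(u,v)\le2\sqrt T\,(\|a_i\|^2+1).$$

Now apply (b), shift the indices, use (a) with (A.1), and finish with (c) and $\sum_t\delta_{(i,t)}\le1$:

$$\begin{aligned}
\Big\|\sum_u\pi_ua_ux_u\Big\|^2
&\le\sum_{u,v}\pi_u\pi_v\,(B-B^-)(u,v)\,G(u,v)\\
&=\sum_{u,v}\pi_u\pi_vB(u,v)\big(G(u,v)-G(u^+,v^+)\big)\\
&\le\sum_u\pi_u\delta_u\sum_v\pi_vB(u,v)\\
&\le2\sqrt T\sum_i\pi_i(\|a_i\|^2+1)\le4\sqrt T.\qquad\blacksquare
\end{aligned}$$

### A.3 Proof of Theorem 4.2

Extend $f$ to $\mathcal H$ and compose it with the projection onto the unit ball. The resulting nonexpansive map agrees with $f$ on $\mathcal X$ and has a fixed point $x_*$ in the ball. Let $g(x)=\frac12(f(x_*+2x)-x_*)$, so that $g(0)=0$ and

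$$f^t(x)=x_*+2g^t\big(\tfrac12(x-x_*)\big).$$

Apply Theorem 4.3 to $g$, and bound the contribution of $x_*$ by $|\sum_i\pi_i\hat a_i(0)|$. With $K=5T^{1/4}$, we obtain for all $x_i\in\mathcal X$

$$\Big(\sum_i\pi_i\langle a_i,y(x_i)\rangle\Big)^2\le K^2\max_\theta\sum_i\pi_i|\hat a_i(\theta)|^2 .$$

Given finitely many $b_i\in\mathbb R^T$, let $m_i=\langle b_i,y(x_i)\rangle$. On the indices with $m_i\ne0$, take $a_i=b_i/m_i$ and $\pi_i$ proportional to $m_i^2$. This yields

$$\max_\theta\sum_i\Big(K^2|\hat b_i(\theta)|^2-\langle b_i,y(x_i)\rangle^2\Big)\ge0 .\tag{A.3}$$

We now follow Pietsch [12]. The functions of $\theta$ in (A.3) form a convex cone in $C(\mathbb T)$ that misses the open cone of strictly negative functions. Separating the two cones gives a probability measure $\mu$ with

$$\langle b,y(x)\rangle^2\le K^2\int|\hat b|^2\,d\mu\qquad(b\in\mathbb R^T,\ x\in\mathcal X).\tag{A.4}$$

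The right side depends only on $T-1$ cosine moments of $\mu$. By Carathéodory's theorem we may take $\mu$ to have at most $T$ atoms.

Regard $\mathcal Z=L^2(\mu;\mathbb C)$ as a real Hilbert space, of dimension at most $2T$. By (A.4), the functional $\hat b\mapsto\langle b,y(x)\rangle$ is well defined on a subspace of $\mathcal Z$ and has norm at most $K$. So there is $z(x)\in\mathcal Z$ with $\|z(x)\|\le K$ and

$$y_t(x)=\operatorname{Re}\int e(t\theta)\,z(x)(\theta)\,d\mu(\theta)\qquad(t<T).$$

Let $A$ be multiplication by $e(\theta)$, and let $Cz=\operatorname{Re}\int z\,d\mu$. This is the required linearization, and Lemma A.1 gives the loss bound. ∎

## B Lower Bounds

### B.1 From Kernels to Systems

**Lemma B.1.** *Let $I$ be finite and $V>0$. Let $y$ be a real vector and $G$ a symmetric matrix, both indexed by $u=(i,t)\in I\times\{0,\dots,T-1\}$. Write $u^+=(i,t+1)$, and suppose that*

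$$G\succeq yy^\top,\qquad G(u,u)\le V,\qquad G(u^+,v^+)\ge G(u,v)-V/T\tag{B.1}$$

*wherever these are defined. Then there is a system satisfying Assumption 3.1 with $|I|T+1$ states, whose output at time $t$ from the $i$th initial state is $y_{(i,t)}/\sqrt{3V}$. Every orbit reaches the fixed point $0$ by time $T$.*

*Proof.* Let $n_t=V(3-t/T)\ge2V$. Raise the diagonal entry of $G$ at $(i,t)$ to $n_t$, and call the result $G'$. Since $G'-yy^\top\succeq0$, the matrix $G'$ is the Gram matrix of vectors $x_u$ with first coordinates $y_u$. For distinct $u=(i,t)$ and $v=(j,s)$, the bound $|G(u,v)|\le V$ gives

$$\|x_u-x_v\|^2=n_t+n_s-2G(u,v)\ge n_s>0.$$

Set $x_{(i,T)}=0$, $f(x_u)=x_{u^+}$ and $f(0)=0$. We check that no distance increases.

- If $t,s<T-1$, the squared distance changes by $-2V/T-2\big(G(u^+,v^+)-G(u,v)\big)\le0$.
- If $t=T-1$, the new squared distance is at most $n_s$.
- Distances to $0$ decrease because $n_t$ does.

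Divide all vectors by $\sqrt{3V}$ and observe the first coordinate. ∎

### B.2 Linear Observers

Fix an integer $k$ with $3/(2k)<\epsilon$, and put $D=2k^2+2$ and $r=kD$. In this subsection, $\lesssim$ and $O(\cdot)$ hide constants depending only on $k$, and $T$ is large in terms of $k$. Let $p$ be the least integer with $p^{2kr}\ge T$, and set

$$M=p^{kr},\quad N=\lceil M\ln^2M\rceil,\quad H=p^{r+D},\quad \eta=p^{D-r},\quad \ell_i=MH^i .$$

Then $T\le M^2\le2T$.

Our bump on $\mathbb T^r$ is a product of Poisson kernels. With $\varrho=1-1/p$, let

$$b(\psi)=\prod_{m=1}^r\frac{(1-\varrho)^2}{|1-\varrho e(\psi_m)|^2}=\sum_{\xi\in\mathbb Z^r}b_\xi\,e(\xi\cdot\psi),\qquad b_\xi=\frac{\varrho^{\|\xi\|_1}}{(2p-1)^r}.$$

It is positive and $b(0)=1$. Differentiating its logarithm gives

$$|\ln b(\psi+\delta)-\ln b(\psi)|\le4\pi rp\,\|\delta\|_\infty .\tag{B.2}$$

We first choose velocities whose differences all spend little time on the bump.

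**Lemma B.2.** *There are $\omega_1,\dots,\omega_N\in[0,1]^r$ such that, for all $n\ne n'$, $1\le i\le k$ and $\psi\in\mathbb T^r$,*

$$\frac1{\ell_i}\sum_{\alpha=1}^{\ell_i}b\Big(\psi-\alpha\,\frac{\omega_n-\omega_{n'}}{p\,\ell_{i-1}}\Big)\le\eta .$$

*Proof.* Draw the $\omega_n$ independently and uniformly. Let $p'=\lceil rp\ln p\rceil$. Call $\xi\in\mathbb Z^r$ *resonant* for $v=\omega_n-\omega_{n'}$ if $\|\xi\|_\infty\le p'$ and $|\xi\cdot v|\le p/H$.

If the integer vectors $\xi_1,\dots,\xi_D$ are linearly independent, their matrix has a $D\times D$ minor of absolute value at least 1. Condition on everything except the corresponding $D$ coordinates of $\omega_n$. The vector $(\xi_j\cdot v)_{j\le D}$ then has density at most 1, so all $D$ vectors are resonant with probability at most $(2p/H)^D$.

By a union bound, the probability that some pair $n\ne n'$ has $D$ independent resonant vectors is at most

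$$N^2\Big((2p'+1)^r\,\frac{2p}H\Big)^D=p^{2kr-D(D-1)+o(1)}=p^{-D+o(1)}<1 .$$

Fix a choice for which no pair does. For each pair, the resonant vectors then span a space of dimension at most $D-1$. This space projects injectively onto some $D-1$ coordinates, so there are at most $(2p'+1)^{D-1}$ resonant vectors.

Write $\ell=\ell_i$ and $F(\alpha)=\big(\frac{\sin(\pi\alpha/2\ell)}{\pi\alpha/2\ell}\big)^2$, with $F(0)=1$. Then $F\ge4/\pi^2$ on $[1,\ell]$. The Fourier series of a tent function gives

$$\sum_{\alpha\in\mathbb Z}F(\alpha)e(\alpha\lambda)=2\ell\,(1-2\ell|\lambda|)_+\qquad(|\lambda|\le\tfrac12).$$

Since $b>0$, we may majorize the average in the lemma using $F$ and then expand $b$. The average is at most

$$\frac{\pi^2}2\sum_\xi b_\xi\,\mathbf 1\Big[\operatorname{dist}(\lambda_\xi,\mathbb Z)<\frac1{2\ell_i}\Big],\qquad \lambda_\xi=\frac{\xi\cdot v}{p\,\ell_{i-1}} .$$

If $\|\xi\|_\infty\le p'$, then $|\lambda_\xi|<1/2$, so the indicator forces $\xi$ to be resonant. The coefficients with $\|\xi\|_\infty>p'$ sum to at most $r\varrho^{p'}\le rp^{-r}$. Since $b_\xi\le p^{-r}$, the average is at most

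$$5p^{-r}\big((2p'+1)^{D-1}+r\big)\le\eta .\qquad\blacksquare$$

The phase space is $\mathbb T\times(\mathbb T^r)^k$, with points $\phi=(\phi_0,\phi_1,\dots,\phi_k)$. Define

$$g_i(\phi)=\prod_{j=i}^kb(\phi_j)\quad(1\le i\le k+1),\qquad g_0(\phi)=\cos(2\pi\phi_0)\,g_1(\phi).$$

Thus $g_{k+1}=1$. Each $g_i$ is even, has nonnegative Fourier coefficients and equals 1 at the origin.

Split $\vartheta=(p^{-1},p^{-2},\dots,p^{-kr})$ into blocks $\vartheta_1,\dots,\vartheta_k\in\mathbb R^r$. The $n$th rotation vector is

$$\nu_n=\Big(\zeta_n,\ \vartheta_1+\frac{\omega_n}{p\,\ell_0},\ \dots,\ \vartheta_k+\frac{\omega_n}{p\,\ell_{k-1}}\Big),\qquad \zeta_n\in\Big[-\frac{kr}M,\frac1M\Big].$$

**Lemma B.3.** *The $\zeta_n$ can be chosen so that the following holds. For independent uniform $n$ and $\phi$, the vector $Y=(g_0(\phi+t\nu_n))_{t<T}$ has mean zero, and $\mathbb E\langle a,Y\rangle^2\gtrsim\|a\|^2/N$ for all $a\in\mathbb R^T$.*

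*Proof.* The mean vanishes on integrating over $\phi_0$.

Let $\Xi=\{1\}\times\{0,\dots,p-1\}^{kr}$. As $\xi=(1,\xi')$ ranges over $\Xi$, the number $\xi'\cdot\vartheta$ ranges over $\{0,1/M,\dots,1-1/M\}$. Moreover,

$$\xi\cdot\nu_n-\xi'\cdot\vartheta-\zeta_n\in[0,kr/M].$$

Draw the $\zeta_n$ independently and uniformly. Then $\xi\cdot\nu_n$ is uniform on an interval of length $(kr+1)/M$ that contains $[\xi'\cdot\vartheta,\ \xi'\cdot\vartheta+1/M]$.

Cut $[0,1]$ into $J=16M^2$ equal open intervals. For each $n$, a given interval contains some $\xi\cdot\nu_n$ with probability at least $1/(16(kr+1)M)$. So some interval is missed by all $n$ with probability at most

$$J\exp\Big(-\frac{\ln^2M}{16(kr+1)}\Big)<1.$$

Fix the $\zeta_n$ so that no interval is missed, and pick one such frequency $\theta_j$ in the $j$th interval.

Let $S$ be the step function equal to $\hat a(\theta_j)$ on the $j$th interval. Cauchy–Schwarz on each interval gives

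$$\|\hat a-S\|_{L^2}\le J^{-1}\|\hat a'\|_{L^2}\le\frac{2\pi T}J\|a\|\le\tfrac12\|a\| .$$

Hence $\sum_j|\hat a(\theta_j)|^2=J\|S\|_{L^2}^2\ge4M^2\|a\|^2$.

Since $\varrho^{p-1}\ge1/3$, each Fourier coefficient of $g_0$ on $\Xi$ is at least $\frac12(6p)^{-kr}\gtrsim1/M$. Parseval's identity in $\phi$ now gives

$$\mathbb E\langle a,Y\rangle^2\gtrsim\frac1{NM^2}\sum_n\sum_{\xi\in\Xi}|\hat a(\xi\cdot\nu_n)|^2\gtrsim\frac{\|a\|^2}N.\qquad\blacksquare$$

We next build the cascade. For a sufficiently large constant $\Lambda=\Lambda(k)$, let $\gamma_i=\Lambda^i\eta^{i-1}/M$ and

$$\Gamma(\phi,\nu)=g_0(\phi)+\sum_{i=1}^k\gamma_i\sum_{\alpha=0}^{\ell_i}\Big(1-\frac\alpha{\ell_i}\Big)g_i(\phi-\alpha\nu).\tag{B.3}$$

**Lemma B.4.** *There is $V\lesssim T^{3/(2k)}$ such that $\Gamma(0,0)\le V$ and, for every $\phi$ and every $\nu=\nu_n-\nu_{n'}$,*

$$\Gamma(\phi,\nu)-\Gamma(\phi-\nu,\nu)\ge-V/T .$$

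*Proof.* If $n=n'$, the difference is zero. Otherwise it equals

$$g_0(\phi)-g_0(\phi-\nu)+\sum_{i=1}^k\gamma_i\Big(g_i(\phi)-\frac1{\ell_i}\sum_{\alpha=1}^{\ell_i}g_i(\phi-\alpha\nu)\Big).\tag{B.4}$$

The zeroth coordinate of $\nu$ is $O(1/M)$, and its $j$th block is $(\omega_n-\omega_{n'})/(p\ell_{j-1})$. By (B.2), $g_1(\phi-\nu)=(1+O(1/M))\,g_1(\phi)$. Therefore

$$|g_0(\phi)-g_0(\phi-\nu)|\le\frac\Lambda M\,g_1(\phi)=\gamma_1g_1(\phi).$$

For $\alpha\le\ell_i$ and $j>i$, the $j$th block of $\alpha\nu$ has sup norm at most $1/p$. So (B.2) gives $g_{i+1}(\phi-\alpha\nu)\le\Lambda g_{i+1}(\phi)$. Since $g_i(\phi)=b(\phi_i)g_{i+1}(\phi)$, Lemma B.2 yields

$$\frac1{\ell_i}\sum_{\alpha=1}^{\ell_i}g_i(\phi-\alpha\nu)\le\Lambda\eta\,g_{i+1}(\phi).$$

Thus (B.4) is at least

$$-\gamma_1g_1(\phi)+\sum_{i=1}^k\big(\gamma_ig_i(\phi)-\gamma_{i+1}g_{i+1}(\phi)\big)=-\gamma_{k+1}.$$

Finally, $T\gamma_{k+1}\lesssim M\eta^k=p^r$, and

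$$\Gamma(0,0)\le1+\sum_{i=1}^k\gamma_i\ell_i\lesssim H(\eta H)^{k-1}\le p^{r+2kD}=p^{3r}\lesssim T^{3/(2k)}.$$

Take $V=\max\{T\gamma_{k+1},\Gamma(0,0)\}$. ∎

*Proof of Theorem 4.1.* The pair $(Y,YY^\top)$ ranges over a compact set in dimension $T(T+3)/2$. By Carathéodory's theorem, some distribution on a set $I$ of fewer than $T^2$ pairs $(\phi,n)$ gives $Y$ the same mean and covariance as in Lemma B.3.

For $u=((\phi,n),t)$, put $\phi_u=\phi+t\nu_n$ and $\nu_u=\nu_n$. Define

$$y_u=g_0(\phi_u),\qquad G(u,v)=\Gamma(\phi_u-\phi_v,\ \nu_u-\nu_v).$$

Because its Fourier coefficients are nonnegative, each $g_i(\phi-\phi')$ can be written as $\langle\Psi_i(\phi),\Psi_i(\phi')\rangle$ for unit vectors $\Psi_i(\phi)$. Every term of (B.3) therefore contributes a PSD matrix to $G$, namely a nonnegative multiple of the Gram matrix of the vectors $\Psi_i(\phi_u-\alpha\nu_u)$. The first term dominates $yy^\top$ by Cauchy–Schwarz, since $y_u=\langle\Psi_0(\phi_u),\Psi_0(0)\rangle$.

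Lemma B.4 supplies the other two conditions in (B.1). Lemma B.1 then gives a system with at most $T^3$ states whose output vector, from a random initial state, is $Y/\sqrt{3V}$.

(i) The error of a linear observer at time $t$ is $\langle a,Y\rangle/\sqrt{3V}$ minus a constant, for some $a$ with $a_t=1$. Its variance is $\gtrsim1/(NV)$ by Lemma B.3. Summing over $t$,

$$\mathcal L_T\gtrsim\frac T{NV}\gtrsim\frac{T^{1/2-3/(2k)}}{\ln^2T}.$$

This exceeds $T^{1/2-\epsilon}$ for large $T$.

(ii) Combine (i) with Lemma A.1.

(iii) Use the halving algorithm [15]: predict the most common next output among the initial states consistent with the past. Each error removes at least half of these states and costs at most 4. There are at most $3\log_2T$ errors. ∎

### B.3 A Single Trajectory

*Proof of Theorem 4.4.* It suffices to treat $T=q^5$ for large even $q$. For other horizons we round down, and the remaining outputs are zero. Put $m=q^2$ and $\ell=q^3$.

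**The outputs.** For $j\in\mathbb Z$, draw independent uniform phases $\varphi_j\in\mathbb Z_q$ and signs $\sigma_j(s)$, $s\in\mathbb Z_\ell$. Define unit vectors in $\mathbb R^{\mathbb Z_\ell}$ by

$$Z_j(s)=q^{-1}\mathbf 1[s\equiv\varphi_j\bmod q],\qquad Y_j(s)=\sigma_j(s)Z_j(s).$$

Let $(UY)(s)=Y(s+1)$, and put

$$\chi_{j,j'}(\tau)=\langle U^\tau Z_j,Z_{j'}\rangle=\mathbf 1[\varphi_j-\varphi_{j'}\equiv\tau\bmod q].$$

For $t=j\ell+s<T$ with $0\le s<\ell$, define

$$y_t=\frac1\ell\sum_{o=0}^{\ell-1}Y_{\lfloor(t+o)/\ell\rfloor}(t)=\Big(1-\frac s\ell\Big)Y_j(s)+\frac s\ell\,Y_{j+1}(s).\tag{B.5}$$

Let $\Lambda=C_0\sqrt{\ln T}$ for a large absolute constant $C_0$. With probability at least $1-1/T$, the following hold for all distinct $j,j'\in\{0,\dots,m\}$ and all $\tau\in\mathbb Z_\ell$:

(a) $|\langle U^\tau Y_j,Y_{j'}\rangle|\le(\Lambda/q)\,\chi_{j,j'}(\tau)$;

(b) $\sum_{\alpha=2}^{q+1}\chi_{j-\alpha,j'-\alpha}(\tau)\le\Lambda^2$;

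(c) $|\sum_sY_j(s)e(s\tau/\ell)|\le\Lambda$;

(d) $\max_\theta|\sum_ty_te(t\theta)|\le\Lambda\sqrt m$.

Each follows from a union bound over polynomially many events. In (a), either the supports are disjoint or the inner product is an average of $q^2$ independent signs. Hoeffding's inequality gives (a) and (c).

In (b), the edges $\{j-\alpha,j'-\alpha\}$ form a forest. The $q$ summands are therefore independent Bernoulli variables of mean $1/q$, and their sum reaches $n$ with probability at most $1/n!$.

In (d), for fixed $\theta$ the sign $\sigma_j(s)$ has a coefficient of modulus at most $Z_j(s)$, and the squared moduli sum to at most $m+1$. Apply Hoeffding's inequality at $16T$ equally spaced points, and then Bernstein's inequality for the derivative of a trigonometric polynomial.

**The kernel.** Assume (a)–(d). Let $w_0=1$ and $w_\alpha=2(q+1-\alpha)/q$ for $1\le\alpha\le q$. Define

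$$\begin{aligned}
\Gamma_{j,j'}(\tau)={}&\langle U^\tau Y_j,Y_{j'}\rangle+\frac\Lambda q\sum_{\alpha=0}^qw_\alpha\,\chi_{j-\alpha,j'-\alpha}(\tau)\\
&+\mathbf 1[j=j']\Big(\Lambda^2\mathbf 1[\tau\equiv0\bmod\ell]-\langle U^\tau Y_j,Y_j\rangle\Big).
\end{aligned}$$

View $\Gamma_{j,j'}(t-s)$ as a kernel in $(j,t)$ and $(j',s)$. Its first term dominates the rank-one kernel $Y_j(t)Y_{j'}(s)$. Its second term is a sum of Gram matrices. Its third term consists of circulant blocks, which are PSD by (c).

The function $\Gamma_{j,j}$ does not depend on $j$, and $\Gamma_{j,j}(0)\le\Lambda^2+2\Lambda\le V:=2\Lambda^3$. For distinct $j,j'\ge1$, write $\chi_\alpha=\chi_{j-\alpha,j'-\alpha}(\tau)$. By (a) and (b),

$$\Gamma_{j,j'}(\tau)-\Gamma_{j-1,j'-1}(\tau)\ge-\frac\Lambda q(\chi_0+\chi_1)+\frac\Lambda q\Big(\chi_0+\chi_1-\frac2q\sum_{\alpha=2}^{q+1}\chi_\alpha\Big)\ge-\frac Vm .$$

Now set

$$G(t,s)=\frac1\ell\sum_{o=0}^{\ell-1}\Gamma_{\lfloor(t+o)/\ell\rfloor,\lfloor(s+o)/\ell\rfloor}(t-s).$$

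Then $G(t,t)\le V$, and $G\succeq yy^\top$ by (B.5) and convexity of the square. With $j=\lfloor t/\ell\rfloor$ and $j'=\lfloor s/\ell\rfloor$, the sum over $o$ telescopes:

$$G(t+1,s+1)-G(t,s)=\frac{\Gamma_{j+1,j'+1}(t-s)-\Gamma_{j,j'}(t-s)}\ell\ge-\frac VT .$$

By Lemma B.1, $\bar y=y/\sqrt{3V}$ is the output of a system satisfying Assumption 3.1.

**Part (i).** Run the algorithm on $\bar y$, whether or not (a)–(d) hold, and measure its errors in the units of $y$. Clipping its predictions to $[-1/q,1/q]$ can only help, and it makes the total loss at most $T$.

By (B.5), the sign $\sigma_{j+1}(s)$ affects no output before time $j\ell+s$. Given the phases, the expected loss at that time is at least $(s/\ell)^2Z_{j+1}(s)^2$. Summing over $s\ge\ell/2$ and $0\le j<m$ gives at least $m/8$.

The event on which (a)–(d) fail contributes at most 1 to this expectation. So some outcome satisfying (a)–(d) has expected loss at least $m/8-1$. Dividing by $3V$ proves (i).

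**Part (ii).** Each $Y_j$ has norm $1/2$ on the last quarter of $\{0,\dots,\ell-1\}$. By (B.5), $y$ has norm at least $\frac34\cdot\frac12-\frac14\cdot\frac12=\frac14$ on the last quarter of each block. Hence $\|y\|^2\ge m/16$.

Suppose $y'=(CA^tz)_{t<T}$ is within $\frac12\|\bar y\|$ of $\bar y$. Von Neumann's inequality and (d) give

$$\frac{\|y\|^2}{2\sqrt{3V}}\le\langle y,y'\rangle=C\Big(\sum_ty_tA^t\Big)z\le\Lambda\sqrt m\,\|C\|\|z\| .$$

Therefore $\|C\|\|z\|=\Omega(\sqrt m/\Lambda^{5/2})=\Omega(T^{1/5}/\log^{5/4}T)$. ∎
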